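# Short Proofs of Zhu's Saddle Point and Exact Penalization Theorems for Constrained Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives short, self-contained proofs of the two main results of Zhu (J. Optim. Theory Appl. 177:743–769, 2018) on constrained nonconvex vector optimization. Under Zhu's assumptions on the separation function, the saddle point, multiplier and regular separation conditions are shown to be equivalent, and to imply a zero duality gap, by means of one inequality. The local exact penalization theorem is proved by choosing one point outside the cone generated by the localized extended image. The argument uses no sequences, compactness, scalarization or continuity, and it requires a condition strictly weaker than local image regularity. For penalty terms of at most linear growth, this condition is also necessary.

**Keywords** Image space analysis · Vector optimization · Saddle point · Exact penalization · Image regularity condition

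**Mathematics Subject Classification** 49N15 · 90C29 · 90C46

## 1 Introduction

This paper deals with saddle points and exact penalty functions for a vector optimization problem with inequality constraints. Without convexity, the linear Lagrangian may have no saddle point, and nonlinear functions have to take its place. The image space analysis (for short, ISA) of Giannessi [1,2] produces such functions by separating two sets in the space where the objective and the constraints take their values.

For scalar problems, the ISA was applied to penalty methods by Pappalardo [3] and Mastroeni [4], to regularity by Dien et al. [5], and to nonlinear duality by Zhu and Li [6]. Its vector form was developed by Giannessi et al. [7]. In a related direction, Burke [8] proved that exact penalization is equivalent to calmness, and Huang et al. [9] obtained such an equivalence for vector problems. Recently, Peng et al. [10] characterized strong duality for the scalar sharp augmented Lagrangian by the absence of one direction from the closed cone generated by the image. They assume no continuity, and they also identify the least exact penalty parameter.

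Zhu [11] established two main results for vector problems. The first [11, Theorems 3.2 and 3.3] identifies generalized saddle points with generalized multipliers and with regular separation, and deduces a zero duality gap. The second [11, Theorem 4.2] derives local exact penalization from a local image regularity condition. Its proof takes a sequence of counterexamples, normalizes their images and extracts a convergent subsequence. The constraint components are then controlled through norm estimates and the nonlinear scalarization function of [12].

Our purpose is to prove both results at full strength by simpler arguments. For the first, we shorten the classical saddle point argument (see, e.g., [13]) on which [11] is also based. For the second, we use a different argument. The penalty acts along a fixed vector $e$, so there is no need to search for a limiting direction: a single point that improves the penalized objective already puts a prescribed point near $(e,0)$ into the image cone. Excluding one direction from that cone is a known idea in the scalar case [5,10]. We observe that one direction still suffices in the vector case, and that exactness follows from it by a componentwise comparison, without passing through calmness or a cone separation theorem. None of the cited results is used in our proofs.

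Section 2 fixes the notation. Section 3 proves the saddle point theorem. Section 4 proves the exact penalization theorem and a converse, and Sect. 5 concludes.

## 2 Preliminaries and Separation Functions

Let $C=\mathbb R^\ell_+$, $D=\mathbb R^m_+$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. The symbol $\le$ denotes the componentwise order. We write $y\prec z$ if $y\le z$ and $y\ne z$; this is the relation $\le_{C\setminus\{0\}}$ of [11]. We adjoin to $\mathbb R^\ell$ two points $\pm\infty$, all of whose coordinates are $\pm\infty$. Note that $y\le y'\prec z$ implies $y\prec z$.

**Definition 2.1** For $S\subset\mathbb R^\ell\cup\{\pm\infty\}$, the set $\operatorname{Inf}S$ consists of the limits $z\in\mathbb R^\ell\cup\{\pm\infty\}$ of sequences in $S$ such that $s\nprec z$ for all $s\in S$. Moreover, $\operatorname{Sup}S:=-\operatorname{Inf}(-S)$.

In particular, a point $z$ of $S$ belongs to $\operatorname{Inf}S$ exactly when $s\nprec z$ for all $s\in S$.

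Given a nonempty set $X\subset\mathbb R^n$ and arbitrary maps $f:X\to\mathbb R^\ell$ and $g:X\to\mathbb R^m$, we study the problem

$$\text{(VOP)}\qquad \min f(x),\quad\text{s.t. } x\in\mathcal R:=\{x\in X: g(x)\ge0\}.$$

A point $\hat x\in\mathcal R$ is a *strong vector minimum point* (for short, strong *vmp*) if $f(x)\nprec f(\hat x)$ for all $x\in\mathcal R$. It is a *local strong vmp* if this holds for all feasible $x$ in some open ball $\mathcal B(\hat x,\delta)$.

Fix a reference point $\bar x\in X$, and put

$$A(x):=(f(\bar x)-f(x),\,g(x)),\qquad \mathcal K:=A(X),\qquad \mathcal H:=(C\setminus\{0\})\times D.$$

The set $\mathcal K$ is the *image* of (VOP).

**Definition 2.2** [7,11] Let $\Pi$ be a set of parameters. A map $w:\mathbb R^\ell\times\mathbb R^m\times\Pi\to\mathbb R^\ell$ is a *regular weak separation function* if

$$\mathcal H=\{(u,v): 0\prec w(u,v;\pi)\ \text{ for all }\pi\in\Pi\}.$$

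For such a map, $\mathcal K$ and $\mathcal H$ admit a *regular separation* with respect to $w$ and $\hat\pi\in\Pi$ if $0\nprec w(u,v;\hat\pi)$ for all $(u,v)\in\mathcal K$.

The following two assumptions are those of [11].

**Assumption $\mathcal A$** For all $u$, $v$ and $\pi$, one has $w(u,0;\pi)=u$ and

$$\operatorname{Inf}\{w(u,v;\pi'):\pi'\in\Pi\}=\begin{cases}\{u\},&v\in D,\\ \{-\infty\},&v\notin D.\end{cases}$$

**Assumption $\mathcal B$** If $(u,v)\le(u',v')$, then $w(u,v;\pi)\le w(u',v';\pi)$ for all $\pi\in\Pi$.

## 3 Lagrange-Type Duality and the Zero Duality Gap

Let $w$ satisfy Assumption $\mathcal A$. The Lagrange-type function and the dual function of (VOP) are

$$\mathcal L_w(x,\pi):=w(f(\bar x),0;\pi)-w(A(x);\pi)=f(\bar x)-w(A(x);\pi),\tag{1}$$

$$q_w(\pi):=\operatorname{Inf}\{\mathcal L_w(x,\pi):x\in X\}.$$

The sets of primal and dual values are $\Delta_1:=\operatorname{Inf}f(\mathcal R)$ and $\Delta_2:=\operatorname{Sup}\bigcup_{\pi\in\Pi}q_w(\pi)$. The duality gap is said to be *zero* if $\Delta_1\cap\Delta_2\neq\varnothing$.

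**Definition 3.1** [7,11] A parameter $\hat\pi\in\Pi$ is a *generalized Lagrange multiplier* if $f(\mathcal R)\cap q_w(\hat\pi)\ne\varnothing$. A pair $(\hat x,\hat\pi)\in X\times\Pi$ is a *generalized Lagrange saddle point* if

$$\mathcal L_w(x,\hat\pi)\nprec\mathcal L_w(\hat x,\hat\pi)\nprec\mathcal L_w(\hat x,\pi),\qquad\forall x\in X,\ \forall\pi\in\Pi.\tag{2}$$

The next statement contains both Theorem 3.2 and Theorem 3.3 of [11].

**Theorem 3.1** *Let $w$ be a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B$, and let $(\hat x,\hat\pi)\in X\times\Pi$. The following are equivalent:*

(i) *$(\hat x,\hat\pi)$ is a generalized Lagrange saddle point.*

(ii) *$\hat x\in\mathcal R$ and $f(\hat x)\in q_w(\hat\pi)$; in particular, $\hat\pi$ is a generalized Lagrange multiplier.*

(iii) *$\hat x\in\mathcal R$ and $f(\bar x)-f(\hat x)\nprec w(u,v;\hat\pi)$ for all $(u,v)\in\mathcal K$.*

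*For $\hat x=\bar x$, condition* (iii) *says that $\bar x$ is feasible and that $\mathcal K$ and $\mathcal H$ admit a regular separation with respect to $w$ and $\hat\pi$.*

*Under any of these conditions, $\hat x$ is a strong vmp of* (VOP)*, and $(\hat\pi,f(\hat x))$ is a strong maximum point of the dual problem, that is, $f(\hat x)\nprec z$ for all $\pi\in\Pi$ and $z\in q_w(\pi)$. Furthermore, the duality gap is zero and complementary slackness holds:*

$$\mathcal L_w(\hat x,\hat\pi)=f(\hat x)\in\Delta_1\cap\Delta_2,\qquad w(A(\hat x);\hat\pi)=f(\bar x)-f(\hat x).\tag{3}$$

*Proof* For $x\in\mathcal R$, the two assumptions give $w(A(x);\pi)\ge w(f(\bar x)-f(x),0;\pi)=f(\bar x)-f(x)$. Thus

$$\mathcal L_w(x,\pi)\le f(x),\qquad\forall x\in\mathcal R,\ \forall\pi\in\Pi.\tag{4}$$

By (1), condition (iii) can be written as

$$\hat x\in\mathcal R\quad\text{and}\quad\mathcal L_w(x,\hat\pi)\nprec f(\hat x),\quad\forall x\in X.\tag{5}$$

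(i) ⇒ (ii) By (2), the finite vector $\mathcal L_w(\hat x,\hat\pi)$ lies in $q_w(\hat\pi)$ and in $\operatorname{Sup}\{\mathcal L_w(\hat x,\pi):\pi\in\Pi\}$. By (1) and Assumption $\mathcal A$, the latter set is $\{f(\hat x)\}$ if $\hat x\in\mathcal R$ and $\{+\infty\}$ otherwise. Hence (ii) holds.

(ii) ⇒ (iii) Definition 2.1 gives (5).

(iii) ⇒ (i) Taking $x=\hat x$ in (4) and (5) yields $\mathcal L_w(\hat x,\hat\pi)=f(\hat x)$. The left relation in (2) is now (5), and the right one follows from (4).

By (1), the equality just obtained gives both equalities in (3). Finally, $f(x)\prec z$ is impossible for $x\in\mathcal R$ and $z\in q_w(\pi)$, since (4) would give $\mathcal L_w(x,\pi)\prec z$. The choice $z=f(\hat x)\in q_w(\hat\pi)$ proves primal optimality, and the choice $x=\hat x$ proves dual optimality. Since $f(\hat x)\in f(\mathcal R)\cap q_w(\hat\pi)$, it follows that $f(\hat x)\in\Delta_1\cap\Delta_2$. □

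## 4 Exact Penalization

In this section $\bar x\in\mathcal R$, $\Pi=D$ and $e\in\operatorname{int}C$. We consider functions of the form

$$w(u,v;\pi)=u+\underline w(v,\pi)e,$$

where $\underline w:\mathbb R^m\times D\to\mathbb R$ is subject only to the following assumption. It combines condition (c) and Assumption $\mathcal C$ of [11].

**Assumption $\mathcal C$** One has $\underline w(0,\pi)=0$ for all $\pi\in D$, and there is $\alpha>0$ such that

$$\underline w(v,\pi)\le\alpha\pi_jv_j,\qquad\forall v\in-D,\ \forall\pi\in D,\ j=1,\dots,m.$$

Let $[g(x)]_-$ be the vector with components $\min\{0,g_j(x)\}$, and put $p(x,\pi):=-\underline w([g(x)]_-,\pi)$. The Lagrange-type penalty function is

$$\mathcal L^\diamond_w(x,\pi):=w(f(\bar x),0;\pi)-w(f(\bar x)-f(x),[g(x)]_-;\pi)=f(x)+p(x,\pi)e,$$

and the penalty problem is

$$\text{(VPP)}\qquad\min_{x\in X}\ \mathcal L_w^\diamond(x,\pi).$$

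By Assumption $\mathcal C$, we have $\mathcal L_w^\diamond(\cdot,\pi)=f$ on $\mathcal R$ and $-p(x,\pi)\le\alpha\pi_j\min\{0,g_j(x)\}$ on $X$. The latter means that

$$p(x,\pi)\ge0\quad\text{and}\quad\alpha\pi_jg_j(x)\ge-p(x,\pi),\qquad j=1,\dots,m.\tag{6}$$

For $\delta>0$, let $\mathcal K^\delta:=A(X\cap\mathcal B(\bar x,\delta))$ and

$$\mathcal Q^\delta:=\operatorname{cone}(\mathcal K^\delta-\operatorname{cl}\mathcal H).$$

Since $\operatorname{cl}\mathcal H=C\times D$, a nonzero vector $y$ belongs to $\mathcal Q^\delta$ exactly when $ty\le A(x)$ for some $t>0$ and $x\in X\cap\mathcal B(\bar x,\delta)$.

**Definition 4.1** [11] The *local image regularity condition* holds at a local strong vmp $\bar x$ if there is $\delta>0$ such that $(u,0)\notin\operatorname{cl}\mathcal Q^\delta$ for all $u\in C\setminus\{0\}$.

We need this condition only for $u=e$.

**Theorem 4.1** (Exact penalization) *Let Assumption $\mathcal C$ hold, and let $\bar x$ be a local strong vmp of* (VOP)*. Suppose that*

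$$(e,0)\notin\operatorname{cl}\mathcal Q^\delta\quad\text{for some }\delta>0,\tag{7}$$

*as is the case under the local image regularity condition. Then there is $\tilde\pi\in D$ such that $\bar x$ is a local strong vmp of* (VPP) *for every $\pi\ge\tilde\pi$.*

*Proof* Decreasing $\delta$ preserves (7), so we may assume that no $x\in\mathcal R\cap\mathcal B(\bar x,\delta)$ satisfies $f(x)\prec f(\bar x)$. By (7), there is $\varepsilon>0$ with $(e,-\varepsilon\mathbf 1)\notin\mathcal Q^\delta$. Put $\tilde\pi:=(\alpha\varepsilon)^{-1}\mathbf 1$.

Let $\pi\ge\tilde\pi$, and suppose that some $x\in X\cap\mathcal B(\bar x,\delta)$ satisfies $f(x)+pe\prec f(\bar x)$, where $p=p(x,\pi)$. By (6), $p\ge0$ and $g(x)\ge-p\varepsilon\mathbf 1$. Therefore

$$p\,(e,-\varepsilon\mathbf 1)\le(f(\bar x)-f(x),\,g(x))=A(x).$$

If $p>0$, then $(e,-\varepsilon\mathbf 1)\in\mathcal Q^\delta$, contrary to the choice of $\varepsilon$. If $p=0$, then $x$ is feasible and $f(x)\prec f(\bar x)$, contrary to the choice of $\delta$. □

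**Remark 4.1** Theorem 4.1 contains [11, Theorem 4.2]. That theorem assumes in addition that $X$ is closed, that $f$ is continuous, and that $\underline w$ satisfies level set, scaling and monotonicity conditions, labelled (b), (d) and (e) there. The proof above also gives an explicit $\tilde\pi$ and one ball that serves for all $\pi\ge\tilde\pi$.

The proofs of the two main results of [11] are now complete. We next show that (7) is necessary when the penalty term grows at most linearly. This is an image space counterpart of the necessity of calmness in [8,9].

**Proposition 4.1** *Let Assumption $\mathcal C$ hold, and let $\pi\in D$ and $\beta>0$ satisfy*

$$-\underline w(v,\pi)\le\beta\|v\|_\infty,\qquad\forall v\in-D.\tag{8}$$

*If $\bar x\in\mathcal R$ is a local strong vmp of* (VPP) *for this $\pi$, then* (7) *holds.*

*Proof* Let $\bar x$ be a strong vmp of (VPP) on $X\cap\mathcal B(\bar x,\delta)$, and suppose that $(e,0)\in\operatorname{cl}\mathcal Q^\delta$. Then $\mathcal Q^\delta$ contains a point $(u,v)$ with $u-e/2\in\operatorname{int}C$ and $\beta\|v\|_\infty\le1/2$. Choose $t>0$ and $x\in X\cap\mathcal B(\bar x,\delta)$ with $t(u,v)\le A(x)$. We have $\|[g(x)]_-\|_\infty\le t\|v\|_\infty$, so $p(x,\pi)\le t/2$ by (8). Hence

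$$\mathcal L_w^\diamond(x,\pi)\le f(\bar x)-t(u-e/2)\prec f(\bar x)=\mathcal L^\diamond_w(\bar x,\pi),$$

which is a contradiction. □

**Remark 4.2** The functions $\underline w(v,\pi)=\langle\pi,v\rangle$ and $\underline w(v,\pi)=\min_j\pi_jv_j$ of [11, Example 4.1] satisfy Assumption $\mathcal C$ with $\alpha=1$ and (8) with $\beta=1+\sum_j\pi_j$. For both of them, (7) is therefore equivalent to exactness at a local strong vmp of (VOP).

When $\ell=1$, condition (7) coincides with local image regularity, because $\operatorname{cl}\mathcal Q^\delta$ is a cone. The following example shows that it is strictly weaker already for $\ell=2$.

**Example 4.1** Let $X=\mathbb R$, $f(x)=(-x,0)$, $g(x)=-x^2$ and $e=(1,1)$. The only feasible point is $\bar x=0$, and $A(x)=((x,0),-x^2)$. Every $(u,v)\in\operatorname{cl}\mathcal Q^\delta$ has $u_2\le0$, so (7) holds and Theorem 4.1 applies. On the other hand, $x^{-1}A(x)\to((1,0),0)$ as $x\downarrow0$. Thus $((1,0),0)\in\operatorname{cl}\mathcal Q^\delta$ for every $\delta>0$, and the local image regularity condition fails.

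## 5 Conclusions

We have given short proofs of the saddle point and exact penalization theorems of [11]. Under Assumptions $\mathcal A$ and $\mathcal B$, the first follows from inequality (4) and the definitions. Under Assumption $\mathcal C$, the second follows by comparing the image of a point with a multiple of $(e,-\varepsilon\mathbf 1)$. This comparison needs no continuity or closedness and uses image regularity in the direction $e$ alone. For penalty terms of at most linear growth, that one-direction condition characterizes exactness at a local strong vmp.
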